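\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Hl}{\mathcal{H}_{\mathrm{loss}}(K)}
\newcommand{\Hp}{\mathcal{H}_{\mathrm{pop}}(K,\omega)}
\newcommand{\Ho}{\mathcal{H}_{\mathrm{prior}}(K)}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Sharp spectral gap of Langevin dynamics for non-smooth and non log-concave posterior distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

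\begin{document}
\maketitle

\begin{abstract}
We determine how fast the over-damped Langevin diffusion relaxes to a posterior distribution built from $n$ observations in dimension $d$, when the loss has kinks and need not be convex. Each loss depends on the parameter through a bounded number of linear indices, and curvature is assumed only for the population risk. At inverse temperature $\beta$, we prove that the spectral gap is $(\lambda+o(1))\beta$, where $\lambda$ is the smallest eigenvalue of the population Hessian, in the whole range $d\ll\beta\ll n^2/(d\log^{20}n)$. On a parameter set of bounded diameter, the log-Sobolev constant has the same order. The Bayesian case $\beta=n$ is thus covered as soon as $n$ exceeds $d$ by a polylogarithmic factor. The threshold $n^2/d$ is optimal up to logarithms: beyond it, a single observation can make the gap exponentially small.
\end{abstract}

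\section{Langevin dynamics for non-smooth posteriors and main results}

\subsection{Introduction}

\paragraph{Motivations}
The cost of sampling a posterior distribution with a Langevin method, with or without the subsampling of \cite{WT}, is governed by the spectral gap of the underlying diffusion. The temperature is of order $1/n$, and the general bounds on the gap are then exponentially poor. Raginsky, Rakhlin and Telgarsky \cite[Section 4]{RRT} asked for situations where much better bounds hold. Crespo Navas, Gadat and Gendre \cite{CGG} took up this question for smooth, weakly log-concave likelihoods. They measure curvature with a Kurdyka-\L ojasiewicz (KL) exponent $r<1$, the excluded endpoint $r=1$ standing for the Laplace likelihood. Their lower bound on the gap is $d^{-(1+r)^2}$ up to logarithms, and a power of $n/(d\log n)$ on average over the sample.

Statistical intuition suggests that the gap should be $n$ times the smallest eigenvalue of the Fisher information. It also suggests that this should hold as soon as the parameter can be estimated, whatever the curvature of a single observation. We prove this for models where the curvature of the posterior gives no information at all. In median regression, the Hessian of the log-likelihood vanishes almost everywhere. In censored median regression \cite{Powell}, a standard motivation for quasi-Bayesian computation \cite{CH}, it is moreover equal to $-\infty$ along about $n/2$ hyperplanes.

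\paragraph{State of the art}
For smooth losses, the empirical Hessian converges uniformly once $n\gtrsim d\log d$ \cite{MBM}. The posterior is then strongly log-concave near the true parameter, and local functional inequalities follow. We refer to \cite{NW} for this strategy in inverse problems and to \cite{WCC} for constrained models.

For non-smooth losses, the closest works are those of Belloni and Chernozhukov \cite{BC} and of Tang and Yang \cite{TY}. They bound the mixing time of Metropolis algorithms from a warm start, and their losses are not restricted to index models. Both rely on a uniform approximation of the log-posterior by a quadratic form, which confines $d$ to a fractional power of $n$. In the same spirit, Zhang, Liang and Charikar \cite{ZLC} pass from the population risk to the empirical risk when their uniform distance is at most of the order of the temperature. These arguments, like the Holley-Stroock principle \cite{HS}, lose a factor that is exponential in the size of the perturbation.

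We remove the need for such an approximation. To our knowledge, ours is the first spectral gap estimate for these non-smooth posteriors that allows $d$ to be nearly proportional to $n$. It concerns the untruncated posterior, it gives the exact leading constant, and it locates the temperature at which the conclusion fails. We leave aside the switching between observations studied in \cite{CGG}, which biases the limit law when its rate is fixed (see \cite{JLL}). No result of \cite{CGG} is used below.

Subsections \ref{sub:evolution} and \ref{sub:constants} define the dynamics and the constants of interest. The hypotheses are in Subsection \ref{sub:assumptions} and the results in Subsection \ref{sub:results}.

\subsection{Continuous time evolution}\label{sub:evolution}

Let $Z,Z_1,\ldots,Z_n$ be i.i.d. observations, with $n\ge3$, and let $\ell(z,\theta)$ be a loss defined for $\theta\in\R^d$. The empirical and population risks are
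$$
L_n(\theta)=\frac1n\sum_{i=1}^n\ell(Z_i,\theta),\qquad L(\theta)=\E\,\ell(Z,\theta).
$$
Given an open convex set $\Theta\subset\R^d$, a possibly improper prior $e^{-V_0}$ on $\Theta$ and $\beta>0$, we set
$$
U=V_0+\beta L_n,\qquad \mu_n(\rmd\theta)\propto e^{-U(\theta)}\ind_\Theta(\theta)\,\rmd\theta .
$$
The usual posterior corresponds to $\ell=-\log p_\theta$ and $\beta=n$. The diffusion
\begin{equation}\label{eq:sde}
\rmd\theta_t=-\nabla U(\theta_t)\,\rmd t+\sqrt2\,\rmd B_t,
\end{equation}
reflected on $\partial\Theta$, is understood as the process associated with the Dirichlet form $\mu_n(|\nabla f|^2)$.

\subsection{Functional constants and entropy}\label{sub:constants}

For a probability measure $\mu$, we denote by $C_P(\mu)$ and $C_{LS}(\mu)$ the largest constants such that, for all bounded Lipschitz $f$,
$$
C_P(\mu)\Var_\mu(f)\le\mu(|\nabla f|^2),\qquad C_{LS}(\mu)\Ent_\mu(f^2)\le2\mu(|\nabla f|^2).
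$$
Thus $C_P$ is the spectral gap, as in \cite{CGG}, and $C_{LS}\le C_P$. The relative entropy $J_t$ of the law of $\theta_t$ with respect to $\mu_n$ satisfies $J_t\le J_0e^{-2C_{LS}(\mu_n)t}$. Throughout, $|\cdot|$ is the Euclidean or Hilbert-Schmidt norm and $\|\cdot\|$ is the operator norm.

\subsection{Main assumptions}\label{sub:assumptions}

We fix a constant $K\ge1$ and a non-decreasing function $\omega$ with $\omega(0^+)=0$. Everything else may depend on $n$ and $d$. The target parameter is $\theta^\star$, and we normalize $\ell(z,\theta^\star)=0$.

\paragraph{Losses with kinks}\ \smallskip

\noindent\textbf{Hypothesis $\Hl$}
There is an integer $k\le K$ such that $\ell(Z,\theta)=F(x\theta)$, where the $k\times d$ matrix $x$ and the function $F:\R^k\to\R$ are determined by $Z$. The observation also determines a number $c\ge0$ and a union $\Sigma$ of at most $K$ affine hyperplanes of $\R^k$, and:
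\begin{itemize}
\item[a)] $xx^T=d\,I_k$, and $\E\exp(|xv|^2/K^2)\le2$ for every unit vector $v$.
\item[b)] $F$ is $c$-Lipschitz, $\nabla F$ exists and is $c$-Lipschitz on each connected component of $\R^k\setminus\Sigma$, and $\E e^{c/K}\le2$.
\item[c)] $\PP(\dist(x\theta,\Sigma)\le t)\le Kt$ for all $t>0$ and $|\theta-\theta^\star|\le1/K$.
\end{itemize}

The identity in a) is a normalization. For a standard Gaussian covariate $X$, one takes $x=\sqrt d\,X^T/|X|$ and moves the factor $|X|/\sqrt d$ into $F$. Condition b) covers the quantile, censored quantile, hinge, ramp, Huber and logistic losses. It also covers a sum of $k$ ReLU neurons fitted with the Huber loss. Condition c) says that the kinks do not accumulate near $\theta^\star$. No convexity is required.

\paragraph{Curvature of the population risk}\ \smallskip

\noindent\textbf{Hypothesis $\Hp$}
\begin{itemize}
\item[a)] The ball $\{|\theta-\theta^\star|\le1/K\}$ lies in $\Theta$, the function $L$ is $\mathcal C^2$ on it, and $\nabla L(\theta^\star)=0$.
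\item[b)] $H=\nabla^2L(\theta^\star)$ has its spectrum in $[1/K,K]$, and $\|\nabla^2L(\theta)-H\|\le\omega(|\theta-\theta^\star|)$ on this ball.
\item[c)] For almost every $\theta\in\Theta$,
$\quad\nabla L(\theta)\cdot\dfrac{\theta-\theta^\star}{|\theta-\theta^\star|}\ge\dfrac1K\min(|\theta-\theta^\star|,1)$.
\end{itemize}

We write $\lambda$ for the smallest eigenvalue of $H$. If $L$ is convex, c) follows from a) and b) with a larger $K$. The curvature may then vanish at infinity at any speed, so no KL exponent will appear.

\paragraph{Assumption on the prior}\ \smallskip

\noindent\textbf{Hypothesis $\Ho$}
$V_0$ is convex and $\mathcal C^2$ on $\Theta$, with $|\nabla V_0(\theta^\star)|\le Kd$ and $\|\nabla^2V_0\|\le Kd$. In addition, one of the following holds: $\diam\,\Theta\le n$, or $F$ is almost surely affine on each component of $\R^k\setminus\Sigma$, or $F$ is almost surely convex.

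\subsection{Spectral gap and long-time entropy convergence}\label{sub:results}

\begin{theorem}\label{theo:main}
Assume $\Hl$, $\Hp$ and $\Ho$. For every $\eta>0$ there is a constant $C=C(K,\omega,\eta)$ such that, if
\begin{equation}\label{eq:range}
C\,d\ \le\ \beta\ \le\ \frac{n^2}{C\,d\log^{20}n},
\end{equation}
then, with probability at least $1-1/n$, the measure $\mu_n$ is well defined and:
\begin{itemize}
\item[$i)$] $(\lambda-\eta)\beta\le C_P(\mu_n)\le(\lambda+\eta)\beta$.
\item[$ii)$] If $R=\max(1,\diam\,\Theta)\le n$, then $C_{LS}(\mu_n)\ge\beta/(CR^2)$. In particular, for $0<\varepsilon<J_0$,
$$
t\ge\frac{CR^2}{2\beta}\log\frac{J_0}{\varepsilon}\ \Longrightarrow\ J_t\le\varepsilon .
$$
\end{itemize}
\end{theorem}

For $\beta=n$, condition \eqref{eq:range} reads $n\ge Cd\log^{20}n$. We have not tried to optimize the power of the logarithm. The following case is non-convex and has no strongly convex prior.

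\begin{corollary}\label{cor:censored}
Let $Y=\max(0,X\cdot\theta^\star+\epsilon)$, where $X\sim\mathcal N(0,I_d)$ and $|\theta^\star|=1$. The noise $\epsilon$ is independent of $X$ and has a fixed even Lipschitz density $p_0$ with $p_0(0)>0$. On $\R^d$, let
$$
\mu_n(\rmd\theta)\propto\exp\Big(-\sum_{i=1}^n\big|Y_i-\max(0,X_i\cdot\theta)\big|\Big)\rmd\theta .
$$
If $d\log^{20}n=o(n)$, then $C_P(\mu_n)/n\to p_0(0)$ in probability.
\end{corollary}

For $n<d$ this density is not integrable, so the condition on $d$ is optimal up to logarithms. The same is true of the upper end of \eqref{eq:range}, over the class of models that we consider.

\begin{theorem}\label{theo:slow}
There are universal $K$, $\omega$ and $C$ with the following property. For all $n\ge d$, there is a model satisfying the three hypotheses such that, with probability at least $1/7$,
$$
C_P(\mu_n)\le C\beta\exp\Big(-\frac{\beta d}{Cn^2}\Big)\qquad\text{for all }\beta\ge\frac{Cn^2}{d}.
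$$
\end{theorem}

The threshold comes from comparing two lengths. An index $x\theta$ fluctuates under $\mu_n$ at scale $\sqrt{d/\beta}$. The empirical Hessian concentrates once each kink is smoothed at scale $d/n$, because a window of that width contains about $d$ kinks. We show that the diffusion does not feel the smoothing as long as $d/n\ll\sqrt{d/\beta}$, which is the condition $\beta\ll n^2/d$.

A Poincar\'e inequality is also the input of the stochastic gradient sampler of \cite[Theorem 3.4]{CCDR}, which accepts Lipschitz potentials. The posterior of Corollary \ref{cor:censored} can therefore be sampled one observation at a time, at a cost polynomial in $n$, $d$, $\log(1/\varepsilon)$ and the initial R\'enyi divergence.

Section \ref{sec:tools} collects the known facts that we use. Section \ref{sec:proofs} proves both theorems. The estimates on the empirical risk and the proof of the corollary are postponed to Section \ref{sec:technical}.

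\section{Markov tools}\label{sec:tools}

In this section, $V\in\mathcal C^\infty(\R^d)$ has a bounded Hessian and grows at least quadratically, $\nu\propto e^{-V}$, and $\|\cdot\|_\nu$ is the norm of $\mathbb L^2(\nu)$. For a vector field $w\in\mathcal C_c^\infty$, set $\delta w=w\cdot\nabla V-\mathrm{div}\,w$. Integration by parts gives, for smooth $f$,
\begin{equation}\label{eq:bochner}
\nu(w\cdot\nabla f)=\nu(f\,\delta w),\qquad
\|\delta w\|_\nu^2=\nu\big(\mathrm{tr}[(\nabla w)^2]\big)+\nu\big(w^T\nabla^2V\,w\big).
\end{equation}
We have $\mathrm{tr}[(\nabla w)^2]\le|\nabla w|^2$, with equality when $w$ is a gradient. The following facts can be found in \cite[Chapters 4 and 5]{BGL}.
\begin{itemize}
\item (Integrated curvature criterion.) If $\|\delta\nabla f\|_\nu^2\ge\gamma\|\nabla f\|_\nu^2$ for all $f\in\mathcal C_c^\infty$, then $C_P(\nu)\ge\gamma$.
\item (Bakry-\'Emery.) A $\gamma$-strongly log-concave measure on a convex set has $C_{LS}\ge\gamma$.
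\item (Holley-Stroock.) A lower bound on $C_{LS}$ is preserved under uniform convergence of the potentials.
\item (Rothaus.) For every probability measure $\mu$, $\Ent_\mu(f^2)\le\Ent_\mu((f-\mu f)^2)+2\Var_\mu(f)$.
\end{itemize}
Finally, we use the stochastic localization bound of Chen and Eldan \cite{CE}, which is closely related to the multiscale criterion of \cite{BB}.

\begin{lemma}[\cite{CE}]\label{lem:CE}
For $t\ge0$ and $y\in\R^d$, let $\nu_{t,y}\propto e^{y\cdot\theta-t|\theta|^2/2}\nu$. Assume that $\mathrm{Cov}(\nu_{t,y})\preceq h(t)I_d$ for all $t$ and $y$, with $h$ continuous. Then for each $T>0$ there is a random vector $y_T$ such that $\E\,\nu_{T,y_T}=\nu$ and
$$
\Ent_\nu(f^2)\le\exp\Big(\int_0^Th(t)\,\rmd t\Big)\,\E\,\Ent_{\nu_{T,y_T}}(f^2).
$$
\end{lemma}

\section{Proof of the main results}\label{sec:proofs}

\subsection{Smoothing of the empirical risk}\label{sub:smoothing}

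We translate so that $\theta^\star=0$, normalize $V_0(0)=0$, and write $B(r)$ for the closed centered ball of radius $r$. The notation $a\lesssim b$ means $a\le C_Kb$, where $C_K$ depends on $K$ only and may change from line to line.

The parameters are chosen in the following order. First, $\eta\le1$ is small in terms of $K$. It is enough to prove the theorem with $C_K\eta$ in place of $\eta$. Next, $\rho>0$ satisfies $6\rho\le1/K$ and $\omega(6\rho)\le\eta$. Last, the constant $C$ of \eqref{eq:range} is large in terms of $K$, $\eta$ and $\rho$. We set
$$
\Lambda=2K\beta,\qquad u=\sqrt{d/\Lambda},\qquad s=\frac{d\log^6n}{\eta^2n}.
$$
Condition \eqref{eq:range} then gives
\begin{equation}\label{eq:scales}
n\ge Cd\log^{10}n,\qquad \frac{d\log n}{n}\le s\le\frac{\eta^2u}{\log^4n},\qquad u\le C^{-1/2}.
\end{equation}

The objects attached to $Z_i$ carry the index $i$. Let $\bar c=\max_ic_i$, let $D_i(\theta)=\dist(x_i\theta,\Sigma_i)\in[0,\infty]$, and let $P_i=x_i^Tx_i/d$, which is an orthogonal projection. With $G\sim\mathcal N(0,I_k)$, define
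$$
F_{i,s}(t)=\E_GF_i(t+sG),\qquad L_{n,s}(\theta)=\frac1n\sum_{i=1}^nF_{i,s}(x_i\theta).
$$
The next two statements are proved in Section \ref{sec:technical}.

\begin{lemma}\label{lem:smooth}
Let $e_i(t)=\exp(-\dist(t,\Sigma_i)^2/(8s^2))$. Then
$$
|\nabla F_{i,s}-\nabla F_i|\lesssim c_i(s+e_i)\ \text{ outside }\Sigma_i,\qquad
|\nabla^2F_{i,s}|\lesssim c_i(1+e_i/s),\qquad |\nabla^3F_{i,s}|\lesssim c_i/s^2 .
$$
\end{lemma}

Let $\Theta'=\Theta$ if one of the first two alternatives of $\Ho$ holds, and $\Theta'=B(5\rho)$ otherwise.

\begin{proposition}\label{prop:event}
With probability at least $1-1/n$:
\begin{itemize}
\item[$i)$] $|\nabla L_n-\nabla L|\le\eta\rho$ almost everywhere on $\Theta'$.
\item[$ii)$] $\|\nabla^2L_{n,s}-H\|\lesssim\eta$ on $B(5\rho)$.
\item[$iii)$] $\bar c\lesssim\log n$ and, for all $\theta\in B(5\rho)$,
$$
\Big\|\sum_{i=1}^nP_i\Big\|\lesssim\frac{n\log n}d,\qquad
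\Big\|\sum_{i:\,D_i(\theta)\le2u}P_i\Big\|\lesssim\frac{nu\log n}d .
$$
\end{itemize}
\end{proposition}

\subsection{Functional inequalities under localized perturbations}

\subsubsection{Related works on perturbations}

By Proposition \ref{prop:event}, the smoothed risk is strongly convex near $0$, and the remainder $\beta(L_n-L_{n,s})$ has to be put back. One could treat it as a single Lipschitz perturbation \cite{AS,BP}. The natural bound on its Lipschitz constant is $\beta d/n$ up to logarithms, and this has to be smaller than $\sqrt\beta$. That route stops at $\beta\approx n^2/d^2$, which means $d\approx\sqrt n$ for the posterior.

We use instead the fact that the terms of the remainder act in different directions, so that their sizes add up in operator norm. We view the right-hand side of \eqref{eq:bochner} as a Schr\"odinger form on vector fields, as in \cite{Helffer}, and absorb the singular part of the Hessian in the gradient term. Such relative form bounds are classical for distributional potentials \cite{MV}. An absorption in the Bochner formula is also used in \cite{TJB} for wide networks. The difficulty here is that integrating a kink by parts produces the full drift, which contains all the other kinks. We control this drift by the very form bound that we are proving, and solve the resulting inequality.

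\subsubsection{A curvature criterion}

Given $\Lambda>0$, we call \emph{unit weight} a finite convex combination of functions $\theta\mapsto\varphi(a\cdot\theta)$, where $|a|=1$ and $\varphi\ge0$ has mean at most $1$ on every interval of length $\Lambda^{-1/2}$. The constant $1$ is a unit weight. So is the convolution of a unit weight with a probability density.

\begin{proposition}\label{prop:criterion}
Let $V$ and $\nu$ be as in Section \ref{sec:tools}, and let $0<m\le\Lambda$. Assume that
$$
\nabla^2V=H_0+\sum_j\chi_j^2\,\nabla^2\psi_j,\qquad mI_d\preceq H_0(\theta)\preceq\Lambda I_d,
$$
for finitely many smooth functions $\chi_j,\psi_j$ such that:
\begin{itemize}
\item $\psi_j=\psi_j\circ P_j$ for an orthogonal projection $P_j$;
\item $|\nabla\psi_j|^2\le g_j^2W_j$ on the support of $\chi_j$, for a number $g_j\ge0$ and a unit weight $W_j$;
\item $\sum_jg_j\big(\chi_j^2+|\nabla\chi_j|^2/\Lambda\big)P_j\preceq\Gamma I_d$ at every point, where $64\,\Gamma\sqrt\Lambda<m$.
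\end{itemize}
Then $C_{LS}(\nu)\ge m-64\,\Gamma\sqrt\Lambda$. Moreover, for every vector field $w\in\mathcal C_c^\infty$,
\begin{equation}\label{eq:upperform}
\|\delta w\|_\nu^2\le2\|\nabla w\|_\nu^2+\nu(w^TH_0w)+16\,\Gamma\sqrt\Lambda\,\|w\|_\nu^2 .
\end{equation}
\end{proposition}

\begin{proof}
Fix $t\ge0$ and $y\in\R^d$. We work under $\pi=\nu_{t,y}$, and $\delta$ refers to this measure. Its potential has Hessian $\nabla^2V+tI_d$. Put $\Lambda_t=\Lambda+t$ and
$$
N(w)^2=\|\nabla w\|_\pi^2+\Lambda_t\|w\|_\pi^2,\qquad
\Q(w)=\sum_j\pi\big(\chi_j^2\,w^T\nabla^2\psi_j\,w\big),\qquad
\kappa=\sup_{0\ne w\in\mathcal C_c^\infty}\frac{|\Q(w)|}{N(w)^2}.
$$
The same formula defines $N$ for scalar functions. Since $\nabla^2V-H_0$ is bounded, $\kappa$ is finite. Equation \eqref{eq:bochner} gives
\begin{equation}\label{eq:delta}
\|\delta w\|_\pi^2\le(1+\kappa)N(w)^2 .
\end{equation}

\noindent$\bullet$ \emph{A trace inequality.}
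Let $f\in\mathcal C_c^\infty$ be scalar and let $|a|=1$. Let $p$ be the density of the image of $f^2\pi$ under $\theta\mapsto a\cdot\theta$. The derivative of the density $f^2\pi$ in the direction $a$ is $f\,(\partial_af-\delta(fa))\,\pi$. Hence \eqref{eq:delta}, applied to the field $fa$, yields
$$
\int_\R|p'|\le\|f\|_\pi\big(\|\partial_af\|_\pi+\|\delta(fa)\|_\pi\big)\le2\sqrt{1+\kappa}\,\Lambda_t^{-1/2}N(f)^2 .
$$
Cut $\R$ into intervals $I$ of length $\Lambda^{-1/2}$. For $\varphi$ as in the definition of a unit weight,
$$
\int_\R\varphi\,p\le\sum_I|I|\sup_Ip\le\int_\R p+\Lambda^{-1/2}\int_\R|p'|\le3(1+\kappa)(\Lambda\Lambda_t)^{-1/2}N(f)^2 .
$$
We take convex combinations and sum over coordinates. For every unit weight $W$ and every vector field $v\in\mathcal C_c^\infty$, this gives
\begin{equation}\label{eq:trace}
\pi(W|v|^2)\le3(1+\kappa)(\Lambda\Lambda_t)^{-1/2}N(v)^2 .
\end{equation}

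\noindent$\bullet$ \emph{Study of $\kappa$.}
Given $w$, set $v_j=\chi_jP_jw$. Since $\nabla^2\psi_j=P_j\nabla^2\psi_jP_j$, the $j$-th term of $\Q(w)$ equals
$$
\pi\big(v_j^T\nabla^2\psi_j\,v_j\big)=\pi\big((v_j\cdot\nabla\psi_j)\,\delta v_j\big)-\pi\big(\nabla\psi_j\cdot(v_j\cdot\nabla)v_j\big).
$$
By the Cauchy-Schwarz inequality, \eqref{eq:delta} and \eqref{eq:trace}, its absolute value is at most
$$
g_j\,\pi(W_j|v_j|^2)^{1/2}\big(\|\delta v_j\|_\pi+\|\nabla v_j\|_\pi\big)\le4(1+\kappa)(\Lambda\Lambda_t)^{-1/4}g_jN(v_j)^2 .
$$
At every point,
$$
|\nabla v_j|^2+\Lambda_t|v_j|^2\le2\Big(\chi_j^2+\frac{|\nabla\chi_j|^2}\Lambda\Big)\Big(\sum_{l=1}^d|P_j\partial_lw|^2+\Lambda_t|P_jw|^2\Big),
$$
so that $\sum_jg_jN(v_j)^2\le2\Gamma N(w)^2$. We obtain
$$
\kappa\le8\,\Gamma(\Lambda\Lambda_t)^{-1/4}(1+\kappa).
$$
The factor in front of $1+\kappa$ is at most $1/8$, and $\kappa$ is finite. Therefore
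$$
\kappa\le16\,\Gamma(\Lambda\Lambda_t)^{-1/4}\le1 .
$$
For $t=0$ and $y=0$, this bound and \eqref{eq:bochner} prove \eqref{eq:upperform}.

\smallskip
\noindent$\bullet$ \emph{From the form bound to the entropy.}
Let $\alpha=16\,\Gamma\sqrt\Lambda/m<1/4$ and $z_t=1+t/m$. Since $m\le\Lambda$, we have $\kappa\Lambda_t\le\alpha mz_t^{3/4}$. For $w=\nabla f$, Equation \eqref{eq:bochner} gives
$$
\|\delta w\|_\pi^2\ge(1-\kappa)\|\nabla w\|_\pi^2+(m+t-\kappa\Lambda_t)\|w\|_\pi^2\ge m\big(z_t-\alpha z_t^{3/4}\big)\|w\|_\pi^2 .
$$
This bounds $C_P(\nu_{t,y})$ from below, uniformly in $y$. Testing on linear functions, we see that Lemma \ref{lem:CE} applies with $1/h(t)=m(z_t-\alpha z_t^{3/4})$, and
$$
\exp\Big(\int_0^Th\Big)=\Big(\frac{z_T^{1/4}-\alpha}{1-\alpha}\Big)^4\le\frac{z_T}{(1-\alpha)^4}.
$$
For $T>M:=\sup\|\nabla^2V\|$, each $\nu_{T,y}$ is $(T-M)$-strongly log-concave. Hence $C_{LS}(\nu)\ge(1-\alpha)^4(T-M)/z_T$. Letting $T\to\infty$ gives $C_{LS}(\nu)\ge m(1-\alpha)^4\ge m(1-4\alpha)$.
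\end{proof}

\subsection{The posterior near $\theta^\star$}

In this subsection and the next one, we work on the event of Proposition \ref{prop:event}. Following an idea of \cite{NW}, we first modify the potential away from $0$. Let $\zeta$ be smooth and radial, with values in $[0,1]$, equal to $1$ on $B(3\rho)$ and supported in $B(4\rho)$, with $|\nabla\zeta|\lesssim\rho^{-1}$ and $\|\nabla^2\zeta\|\lesssim\rho^{-2}$. On $\R^d$, define
$$
\Phi(\theta)=\frac\beta2\,\theta^TH\theta,\qquad \tilde U=\Phi+\zeta^2(U-\Phi),\qquad\tilde\mu\propto e^{-\tilde U}.
$$
On $B(5\rho)$ we have $|\nabla L(\theta)-H\theta|\le5\eta\rho$ and $|\nabla V_0|\le2Kd\le\eta\rho\beta$. Proposition \ref{prop:event} $i)$ and $U(0)=0$ then give
\begin{equation}\label{eq:C1}
|\nabla(U-\Phi)|\lesssim\eta\rho\beta\ \text{ a.e.},\qquad|U-\Phi|\lesssim\eta\rho^2\beta\qquad\text{on }B(5\rho).
\end{equation}

\begin{proposition}\label{prop:local}
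We have $C_{LS}(\tilde\mu)\ge(\lambda-C_K\eta)\beta$. If $v$ is a unit vector with $Hv=\lambda v$, then for all $t\in\R$,
\begin{equation}\label{eq:CR}
\tilde\mu(B(2\rho))^2\le(\lambda+C_K\eta)\,\beta\int_{B(3\rho)}(v\cdot\theta-t)^2\,\rmd\tilde\mu .
\end{equation}
\end{proposition}

\begin{proof}
We write
$$
U=V_0+\beta L_{n,s}+\sum_{i=1}^n\psi_i,\qquad\psi_i(\theta)=\frac\beta n\,(F_i-F_{i,s})(x_i\theta).
$$
A superscript $\varepsilon$ denotes convolution with a smooth probability density supported in $B(\varepsilon)$, where $\varepsilon<\min(\rho,u/(2\sqrt d))$. The potential $V=\Phi+\zeta^2(U-\Phi)^\varepsilon$ is smooth and equals $\Phi$ outside a compact set. It converges uniformly to $\tilde U$ as $\varepsilon\to0$. It is therefore enough to prove both claims for $\nu\propto e^{-V}$, uniformly in $\varepsilon$. We check the hypotheses of Proposition \ref{prop:criterion}.

\smallskip
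\noindent$\bullet$ \emph{The regular part.}
Define $H_0$ by $\nabla^2V=H_0+\zeta^2\sum_i\nabla^2\psi_i^\varepsilon$. Then $H_0-\beta H$ is the sum of $\zeta^2(\nabla^2V_0+\beta\nabla^2L_{n,s}-\beta H)^\varepsilon$ and of the terms where $\zeta^2$ is differentiated. Proposition \ref{prop:event} $ii)$ and \eqref{eq:C1} give
$$
\|H_0-\beta H\|\lesssim\eta\beta .
$$
Thus $mI_d\preceq H_0\preceq\Lambda I_d$ with $m=(\lambda-C_K\eta)\beta$.

\smallskip
\noindent$\bullet$ \emph{The weights.}
We have $\psi_i^\varepsilon=\psi_i^\varepsilon\circ P_i$. The distance from $x_i\theta$ to a hyperplane of $\Sigma_i$ has the form $|\sqrt d\,a\cdot\theta-\tau|$ with $|a|=1$. Lemma \ref{lem:smooth} gives, almost everywhere,
$$
|\nabla\psi_i(\theta)|^2\lesssim\frac{\beta^2\bar c^2d}{n^2}\Big(s^2+\sum_{(a,\tau)}e^{-(\sqrt d\,a\cdot\theta-\tau)^2/(4s^2)}\Big),
$$
with at most $K$ terms in the sum. As a function of $a\cdot\theta$, each exponential has mean $\lesssim s/u$ on every interval of length $\Lambda^{-1/2}=u/\sqrt d$. We also have $s^2\le s/u$. On $\{D_i\ge u/2\}$, the exponentials are at most $n^{-2}\le s^2$ by \eqref{eq:scales}. By Jensen's inequality, there is thus a unit weight $W_i$ such that
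$$
|\nabla\psi_i^\varepsilon|^2\le g^2W_i\ \text{ on }\R^d,\qquad|\nabla\psi_i^\varepsilon|\le g'\ \text{ on }\{D_i\ge u\},
$$
where
$$
g=C_K\frac{\beta\bar c\sqrt d}n\sqrt{\frac su},\qquad g'=C_K\frac{\beta\bar c\sqrt d}n\,s .
$$

\noindent$\bullet$ \emph{The cutoffs.}
The function $\min(D_i,2u)$ is $\sqrt d$-Lipschitz. We can therefore choose a smooth $\phi_i:\R^d\to[0,\pi/2]$, equal to $0$ on $\{D_i\le u\}$ and to $\pi/2$ on $\{D_i\ge2u\}$, with $|\nabla\phi_i|\lesssim\sqrt d/u=\sqrt\Lambda$. We use each $\psi_i^\varepsilon$ twice: with the cutoff $\zeta\cos\phi_i$ and the pair $(g,W_i)$, and with the cutoff $\zeta\sin\phi_i$ and the pair $(g',1)$. The squares of the two cutoffs add up to $\zeta^2$. Since $\rho^{-1}\le\sqrt\Lambda$, Proposition \ref{prop:event} $iii)$ allows a value of $\Gamma$ with
$$
\Gamma\sqrt\Lambda\lesssim\frac{\sqrt d}u\Big(g\,\frac{nu\log n}d+g'\,\frac{n\log n}d\Big)\lesssim\beta\log^2n\,\Big(\sqrt{\frac su}+\frac su\Big)\lesssim\eta\beta .
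$$

Proposition \ref{prop:criterion} now gives the log-Sobolev inequality. For \eqref{eq:CR}, take $w=\zeta_1v$, where $\zeta_1$ is smooth, has values in $[0,1]$, equals $1$ on $B(2\rho)$, is supported in $B(3\rho)$ and satisfies $|\nabla\zeta_1|\lesssim\rho^{-1}$. Since $\rho^{-2}\le\eta\beta$, Equation \eqref{eq:upperform} gives $\|\delta w\|_\nu^2\le(\lambda+C_K\eta)\beta$. We conclude by applying the Cauchy-Schwarz inequality to $\nu(\zeta_1)=\nu((v\cdot\theta-t)\,\delta w)$.
\end{proof}

\subsection{Spectral gap and entropic convergence}

Away from $0$, the drift alone confines the diffusion. The next lemma is a radial form of the Lyapunov argument of \cite{BBCG}.

\begin{lemma}\label{lem:radial}
Let $A=\beta\rho/(2K)$. The measure $\mu_n$ is well defined, and both $\mu_n$ and $\tilde\mu$ give mass at most $e^{-A\rho}$ to the complement of $B(2\rho)$. If $f$ is bounded, Lipschitz and vanishes on $B(\rho)$, then
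\begin{equation}\label{eq:hardy}
\mu_n(f^2)\le4A^{-2}\mu_n(|\nabla f|^2).
\end{equation}
\end{lemma}

\begin{proof}
Write $r=|\theta|$. Convexity gives $\partial_rV_0\ge-Kd$. For almost every $\theta\in\Theta'$ with $r\ge\rho$, we deduce that
$$
\partial_rU-\frac{d-1}r\ge\frac{\beta\rho}K-\eta\rho\beta-Kd-\frac d\rho\ge A .
$$
If $\Theta'\ne\Theta$, then $U$ is convex and the bound extends to $\Theta$ by monotonicity along rays. By \eqref{eq:C1}, $\partial_r\tilde U\ge\beta r/K-C_K\eta\rho\beta$, so $\tilde U$ satisfies the same bound on $\R^d\setminus B(\rho)$.

Along almost every ray, the radial density $p(r)=r^{d-1}e^{-U}$ thus satisfies $p'\le-Ap$ from $r=\rho$ until the ray leaves $\Theta$, and it is zero afterwards. This gives integrability. It also gives $p(r+\rho)\le e^{-A\rho}p(r)$ for $r\ge\rho$, hence the tail bound. The argument for $\tilde\mu$ is the same. Finally, integrate by parts up to the exit point, where the boundary term has the favorable sign:
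$$
A\int f^2p\le-\int f^2p'\le2\int f\,\partial_rf\,p .
$$
The Cauchy-Schwarz inequality and an integration over the rays give \eqref{eq:hardy}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
For $C$ large, $e^{-A\rho}\le\eta$ and $A^2/4\ge K\beta$. On $B(3\rho)$ we have $\mu_n=z\tilde\mu$ for a constant $z\in[1-\eta,(1-\eta)^{-1}]$. We glue the two regions with the IMS localization formula \cite{Simon}. Let $\phi$ be $0$ on $B(\rho)$, $\pi/2$ outside $B(2\rho)$, and affine in $|\theta|$ in between. For a bounded Lipschitz $f$, put $f_1=f\cos\phi$ and $f_2=f\sin\phi$. Then
\begin{equation}\label{eq:IMS}
f_1^2+f_2^2=f^2,\qquad|\nabla f_1|^2+|\nabla f_2|^2=|\nabla f|^2+|\nabla\phi|^2f^2\le|\nabla f|^2+\eta\beta f^2 .
\end{equation}

\noindent\underline{$i)$.}
Subtract a constant from $f$ so that $\mu_n(f_1)=0$. Then $\tilde\mu(f_1)=0$ as well. We apply Proposition \ref{prop:local} to $f_1$ and \eqref{eq:hardy} to $f_2$:
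$$
(\lambda-C_K\eta)\beta\,\mu_n(f^2)\le\mu_n(|\nabla f_1|^2+|\nabla f_2|^2)\le\mu_n(|\nabla f|^2)+\eta\beta\,\mu_n(f^2).
$$
Since $\Var_{\mu_n}(f)\le\mu_n(f^2)$, the lower bound follows. For the upper bound, \eqref{eq:CR} with $t=\mu_n(v\cdot\theta)$ gives
$$
\frac1{C_P(\mu_n)}\ge\Var_{\mu_n}(v\cdot\theta)\ge\frac{(1-\eta)^3}{(\lambda+C_K\eta)\beta}.
$$

\noindent\underline{$ii)$.}
The entropy is convex and homogeneous, so $\Ent_{\mu_n}(f^2)\le\Ent_{\mu_n}(f_1^2)+\Ent_{\mu_n}(f_2^2)$. By Proposition \ref{prop:local},
$$
\Ent_{\mu_n}(f_1^2)=z\,\Ent_{\tilde\mu}(f_1^2)-\mu_n(f_1^2)\log z\lesssim\beta^{-1}\mu_n(|\nabla f_1|^2)+\mu_n(f^2).
$$
Let $\gamma$ be the law $\mathcal N(0,I_d/\beta)$ conditioned on $\Theta$, so that $C_{LS}(\gamma)\ge\beta$, and write $\mu_n=e^{-S}\gamma$. The Lipschitz constant of $L$ is at most $\sup_{|v|=1}\E[c|xv|]\lesssim1$. Here $\Theta'=\Theta$, so $|\nabla S|\lesssim\beta R$ almost everywhere on $\Theta$. The function $S$ vanishes somewhere, because both measures are probabilities. Hence $|S|\lesssim\beta R^2$. Using \eqref{eq:hardy} in the last step, we get
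\begin{align*}
\Ent_{\mu_n}(f_2^2)&=\Ent_\gamma(f_2^2e^{-S})+\mu_n(f_2^2S)\le\frac2\beta\,\mu_n\big(|\nabla f_2-\tfrac12f_2\nabla S|^2\big)+\mu_n(f_2^2S)\\
&\lesssim\beta^{-1}\mu_n(|\nabla f_2|^2)+\beta R^2\mu_n(f_2^2)\lesssim\frac{R^2}{\rho^2\beta}\,\mu_n(|\nabla f_2|^2).
\end{align*}
With \eqref{eq:IMS}, this yields
$$
\Ent_{\mu_n}(f^2)\lesssim\rho^{-2}R^2\big(\beta^{-1}\mu_n(|\nabla f|^2)+\mu_n(f^2)\big).
$$
We apply this inequality to $f-\mu_n(f)$, and then use Rothaus' inequality and $i)$. We obtain $C_{LS}(\mu_n)\gtrsim\rho^2\beta/R^2$, which ends the proof.
\end{proof}

\subsection{Metastability beyond $n^2/d$}

\begin{proof}[Proof of Theorem \ref{theo:slow}]
Let $\Theta$ be the open unit ball, $V_0=0$ and $\theta^\star=0$. Let $x=\sqrt d\,a^T$, with $a$ uniform on the unit sphere. This vector is isotropic and uniformly sub-Gaussian. Hence there is a universal $C_1\ge2$ such that $\|\sum_ix_i^Tx_i\|\le C_1n$ with probability at least $9/10$ whenever $n\ge d$ \cite[Chapter 4]{Vershynin}. Independently, let $\tau$ be uniform on $[-d/(8C_1n),d/(8C_1n)]$, and let $\sigma\in\{-1,0,1\}$ satisfy $\PP(\sigma=1)=\PP(\sigma=-1)=1/(2n)$. The loss is
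$$
F(t)=\log\cosh t+\sigma(|t-\tau|-|\tau|).
$$
We take $c=2$, with $\Sigma=\{\tau\}$ if $\sigma\ne0$ and $\Sigma=\emptyset$ otherwise. Then $\PP(\dist(x\theta,\Sigma)\le t)\le8C_1t/d$. The population risk is $L(\theta)=\E\log\cosh(x\theta)$. It is convex, $H=I_d$, and $\|\nabla^2L(\theta)-I_d\|$ is at most a universal multiple of $|\theta|^2$. The three hypotheses therefore hold with universal $K$ and $\omega$.

With probability at least $\frac9{10}\cdot\frac1{2e}\ge\frac17$, the bound on $\sum_ix_i^Tx_i$ holds, exactly one $\sigma_i$ is non-zero, and it equals $-1$. Let $a$ and $\tau$ now denote the values attached to that observation. Set $g=\beta\sqrt d/n$, $M=C_1\beta$ and $t_0=\tau/\sqrt d$. Up to a constant,
$$
U(\theta)=V(\theta)-g\,|a\cdot\theta-t_0|,\qquad|t_0|\le\frac g{8M},
$$
where $V$ is even and convex, with $\nabla^2V\preceq MI_d$. The unnormalized density of $a\cdot\theta$ is $p(t)e^{g|t-t_0|}$, where
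$$
p(t)=\int_{y\perp a,\ |y|^2<1-t^2}e^{-V(y+ta)}\,\rmd y .
$$
The function $p$ is even and log-concave, so $p\le p(0)$. We have $V(y+ta)+V(-y+ta)\le2V(y)+Mt^2$, and $V$ is non-decreasing along rays. We average the integrand over $y$ and $-y$ and then rescale $y$. This gives
$$
p(t)\ge e^{-Mt^2/2}(1-t^2)^{(d-1)/2}p(0)\ge\tfrac12e^{-Mt^2/2}p(0)\qquad\text{for }|t|\le\frac gM\le\frac1{2\sqrt d}.
$$
For $g/(2M)\le|t|\le g/M$, we have $g|t-t_0|-Mt^2/2\ge g^2/(4M)$. Each of these two intervals thus has unnormalized mass at least $\frac g{4M}p(0)e^{g^2/(4M)}$.

Let $f$ be the function $g(a\cdot\theta-t_0)$ clipped to $[-1,1]$. If $g^2\ge3M$, it equals $-1$ on one interval and $1$ on the other. Its unnormalized variance is then at least the mass above. Its unnormalized energy is at most $2e\,g\,p(0)$. Therefore
$$
C_P(\mu_n)\le8eM\,e^{-g^2/(4M)},\qquad\text{where}\quad\frac{g^2}M=\frac{\beta d}{C_1n^2}.\qedhere
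$$
\end{proof}

\section{Technical results on the empirical and population risks}\label{sec:technical}

\subsection{Properties of the smoothed losses}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
We drop the index $i$. Let $t\notin\Sigma$ and $D=\dist(t,\Sigma)$. The increment $\Delta=\nabla F(t+sG)-\nabla F(t)$ satisfies $|\Delta|\le cs|G|+2c\,\ind_{s|G|\ge D}$. Moreover,
$$
\nabla F_s(t)-\nabla F(t)=\E\Delta,\qquad\nabla^2F_s(t)=s^{-1}\E[\Delta\,G^T].
$$
The first two bounds follow from $\E[(1+|G|)\ind_{|G|\ge r}]\lesssim e^{-r^2/8}$, and the second one extends to $\Sigma$ by continuity. The third one follows from $\nabla^3F_s(t)=s^{-2}\E[\nabla F(t+sG)\otimes(GG^T-I_k)]$.
\end{proof}

\begin{lemma}\label{lem:bias}
The function $L_s=\E L_{n,s}$ satisfies $\|\nabla^2L_s-H\|\le2\eta$ on $B(5\rho)$.
\end{lemma}

\begin{proof}
Since $xx^T=dI_k$, we have $L_s(\theta)=\E L(\theta+\xi)$ with $\xi\sim\mathcal N(0,s^2I_d/d)$. The field $T(\theta)=\nabla L(\theta)-H\theta$ is $\eta$-Lipschitz on $B(6\rho)$, and $|T(\theta)|\lesssim1+|\theta|$ almost everywhere. Let $\tilde T$ be its composition with the projection onto $B(6\rho)$, which is $\eta$-Lipschitz on $\R^d$. Then
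$$
\nabla^2L_s(\theta)-H=\E\nabla\tilde T(\theta+\xi)+\frac d{s^2}\,\E\big[(T-\tilde T)(\theta+\xi)\,\xi^T\big].
$$
The first term has norm at most $\eta$. For $\theta\in B(5\rho)$, the second integrand vanishes unless $|\xi|>\rho$. By H\"older's inequality and Gaussian concentration, when $s\le\rho/2$ the second term has norm at most
$$
C_K\frac{\sqrt d}s\,\PP(|\xi|>\rho)^{1/4}\le C_K\frac{\sqrt d}s\exp\Big(-\frac{d\rho^2}{32s^2}\Big).
$$
This is at most $\eta$ for $C$ large, because $\sqrt d/s\ge\sqrt C$.
\end{proof}

\subsection{Moment bounds}

\begin{proof}[Proof of Proposition \ref{prop:event}]
Let $q=2\log n$, and let $\|\cdot\|_q$ be the $\mathbb L^q$ norm. A random variable exceeds $e$ times its $\mathbb L^q$ norm with probability at most $n^{-2}$. We apply this to five variables, so moment bounds are enough.

We use the following standard facts (see \cite{Vershynin,VW}). Let $\epsilon_i$ be independent random signs.
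\begin{itemize}
\item The $\mathbb L^q$ norm of the supremum of a centered empirical sum is at most twice that of the sum with signs $\epsilon_i$.
\item If $\mathcal A\subset\R^n$ has at most $n^{C_Kd}$ elements, then
\begin{equation}\label{eq:max}
\Big\|\max_{b\in\mathcal A}\Big|\sum_i\epsilon_ib_i\Big|\Big\|_{3q}\lesssim\sqrt{d\log n}\,\max_{b\in\mathcal A}|b| .
\end{equation}
\item The unit sphere has a $1/4$-net $\mathcal V$ with at most $9^d$ points. It computes the norms of vectors and of symmetric matrices within a factor $2$.
\item An arrangement of at most $2Kn$ hyperplanes of $\R^d$ has at most $n^{C_Kd}$ faces, all dimensions included.
\end{itemize}

\noindent\underline{$iii)$.}
A union bound gives $\|\bar c\|_{3q}\lesssim\log n$. Let $M$ be the smallest number such that
$$
\Big\|\sum_{i\in S}x_i^Tx_i\Big\|\le M(d+|S|\log n)\qquad\text{for all }S\subset\{1,\ldots,n\}.
$$
For fixed $S$ and $v\in\mathcal V$, we have $\PP(\sum_{i\in S}|x_iv|^2\ge K^2t)\le2^{|S|}e^{-t}$. A union bound gives $\PP(M>2K^2y)\le2n^{2-y}$ for $y\ge3$, so $\|M\|_{3q}\lesssim1$.

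For $t>0$, let $N_t=\sup_{\theta\in B(5\rho)}\#\{i:D_i(\theta)\le t\}$. Given the sample, the vector $(\ind_{D_i(\theta)\le t})_i$ takes at most $n^{C_Kd}$ values, each of norm at most $\sqrt{N_t}$. Hypothesis $\Hl$ c), symmetrization and \eqref{eq:max} give
$$
\|N_t\|_{3q}\le Knt+C_K\big(d\log n\,\|N_t\|_{3q}\big)^{1/2}.
$$
Therefore
\begin{equation}\label{eq:count}
\|N_t\|_{3q}\lesssim nt+d\log n .
\end{equation}
Since $nu\ge d\log n$, the bounds on $\bar c$, $M$ and $N_{2u}$ prove $iii)$.

\smallskip
\noindent\underline{$i)$.}
Set $\nabla F_i=0$ on $\Sigma_i$ and $G_i(\theta)=x_i^T\nabla F_i(x_i\theta)$. Almost everywhere, $\nabla L_n=\frac1n\sum_iG_i$ and $\nabla L=\E G_1$. Given the sample, cut $\Theta'$ along the faces of the arrangement formed by the sets $\{x_i\theta\in\Sigma_i\}$. In the piecewise affine case, all the $G_i$ are constant on each face. Otherwise $\diam\,\Theta'\le n$, and we refine the partition into $n^{C_Kd}$ pieces of diameter at most $n^{-2}$. On each piece, every $G_i$ varies by at most $\bar c\,d/n^2$.

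We choose one point in each piece. For $v\in\mathcal V$, we have $\sum_i(v\cdot G_i)^2\lesssim\bar c^2Mn\log n$. Symmetrization, \eqref{eq:max} and H\"older's inequality give
$$
\Big\|\sup_{\Theta'}\Big|\frac1n\sum_i(G_i-\E G_i)\Big|\Big\|_q\lesssim\sqrt{\frac dn}\,\log^2n\le C^{-1/2}.
$$
This proves $i)$ for $C$ large.

\smallskip
\noindent\underline{$ii)$.}
Put $b_i(\theta,v)=(x_iv)^T\nabla^2F_{i,s}(x_i\theta)(x_iv)$ and $t=3s\sqrt{\log n}$. Since $s\ge1/n$, Lemma \ref{lem:smooth} gives
$$
|b_i(\theta,v)|\lesssim\bar c\,|x_iv|^2\big(1+s^{-1}\ind_{D_i(\theta)\le t}\big).
$$
It also shows that $b_i$ is Lipschitz in $\theta$, with a constant $\lesssim\bar c\,n^4$. After symmetrization, we may thus restrict $v$ to $\mathcal V$ and $\theta$ to an $n^{-5}$-net of $B(5\rho)$. The error in the sum is $\lesssim\bar c$.

We separate large and small coordinates, as in \cite{ALPT}. Let $S_v=\{i:|x_iv|^2>2M\log n\}$. By the definition of $M$,
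$$
\sum_{i\in S_v}|x_iv|^2\le Md+M|S_v|\log n\le Md+\frac12\sum_{i\in S_v}|x_iv|^2 ,
$$
so this sum is at most $2Md$. Consequently,
$$
\sum_{i\in S_v}|b_i|\lesssim\frac{\bar cMd}s,\qquad
\Big(\sum_{i\notin S_v}b_i^2\Big)^{1/2}\lesssim\bar cM\log n\,\Big(\sqrt n+\frac{\sqrt{N_t}}s\Big).
$$
We apply \eqref{eq:max} to the second group of terms, and use $\|N_t\|_{3q}\lesssim ns\log n$, which follows from \eqref{eq:count}. With H\"older's inequality, we obtain
$$
\Big\|\sup_{B(5\rho)}\|\nabla^2L_{n,s}-\nabla^2L_s\|\Big\|_q\lesssim\frac{d\log n}{ns}+\sqrt{\frac d{ns}}\,\log^3n\lesssim\eta .
$$
Lemma \ref{lem:bias} completes the proof.
\end{proof}

\subsection{Censored median regression}

\begin{proof}[Proof of Corollary \ref{cor:censored}]
We take $x=\sqrt d\,X^T/|X|$, $c=|X|/\sqrt d$ and $\Sigma=\{0,Y/c\}$. The loss is piecewise affine, so $\Ho$ holds with $\Theta=\R^d$ and $V_0=0$. Parts a) and b) of $\Hl$ are clear.

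For c), let $h=\theta-\theta^\star$ with $|h|\le1/2$. Since $|\theta|\ge1/2$, the probability $\PP(|x\theta|\le t)$ is at most a universal multiple of $t$. The second kink differs from the first one only when $Y>0$. It then lies at distance $|X\cdot h-\epsilon|/c$ from $x\theta$, and this distance is at most $t$ with probability at most $2t\sup p_0$.

Let $P_0$ be the distribution function of $\epsilon$. For $\theta\ne0$,
$$
\nabla L(\theta)=\E\big[X\,\ind_{X\cdot\theta>0}\,(2P_0(X\cdot h)-1)\big]=\tfrac12\E\big[X(2P_0(X\cdot h)-1)\big]=\E[p_0(X\cdot h)]\,h .
$$
The second equality uses the symmetry $X\mapsto-X$, and the third one is Gaussian integration by parts. The last expression gives $\Hp$ c). Differentiating the middle one gives $\nabla^2L(\theta)=\E[p_0(X\cdot h)XX^T]$. Hence $H=p_0(0)I_d$, and $\omega$ can be taken linear. All constants depend on $p_0$ only, and Theorem \ref{theo:main} with $\beta=n$ applies for every fixed $\eta>0$ once $n$ is large.
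\end{proof}

\begin{thebibliography}{99}

\bibitem{ALPT} R. Adamczak, A. Litvak, A. Pajor and N. Tomczak-Jaegermann. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. \emph{J. Amer. Math. Soc.} 23, 2010.

\bibitem{AS} S. Aida and I. Shigekawa. Logarithmic Sobolev inequalities and spectral gaps: perturbation theory. \emph{J. Funct. Anal.} 126, 1994.

\bibitem{BBCG} D. Bakry, F. Barthe, P. Cattiaux and A. Guillin. A simple proof of the Poincar\'e inequality for a large class of probability measures. \emph{Electron. Commun. Probab.} 13, 2008.

\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{BB} R. Bauerschmidt and T. Bodineau. Log-Sobolev inequality for the continuum sine-Gordon model. \emph{Comm. Pure Appl. Math.} 74, 2021.

\bibitem{BC} A. Belloni and V. Chernozhukov. On the computational complexity of MCMC-based estimators in large samples. \emph{Ann. Statist.} 37, 2009.

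\bibitem{BP} G. Brigati and F. Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. arXiv:2404.15205, 2024.

\bibitem{CCDR} F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.

\bibitem{CE} Y. Chen and R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. \emph{FOCS}, 2022. arXiv:2203.04163.

\bibitem{CH} V. Chernozhukov and H. Hong. An MCMC approach to classical estimation. \emph{J. Econometrics} 115, 2003.

\bibitem{CGG} M. Crespo Navas, S. Gadat and X. Gendre. Stochastic Langevin Monte Carlo for (weakly) log-concave posterior distributions. arXiv preprint, January 2023.

\bibitem{Helffer} B. Helffer. Remarks on decay of correlations and Witten Laplacians, Brascamp-Lieb inequalities and semiclassical limit. \emph{J. Funct. Anal.} 155, 1998.

\bibitem{HS} R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. \emph{J. Stat. Phys.} 46, 1987.

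\bibitem{JLL} K. Jin, C. Liu and J. Latz. Subsampling error in stochastic gradient Langevin diffusions. \emph{AISTATS}, 2024.

\bibitem{MV} V. Maz'ya and I. Verbitsky. The Schr\"odinger operator on the energy space: boundedness and compactness criteria. \emph{Acta Math.} 188, 2002.

\bibitem{MBM} S. Mei, Y. Bai and A. Montanari. The landscape of empirical risk for nonconvex losses. \emph{Ann. Statist.} 46, 2018.

\bibitem{NW} R. Nickl and S. Wang. On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms. \emph{J. Eur. Math. Soc.} 26, 2024.

\bibitem{Powell} J. Powell. Least absolute deviations estimation for the censored regression model. \emph{J. Econometrics} 25, 1984.

\bibitem{RRT} M. Raginsky, A. Rakhlin and M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. \emph{COLT}, 2017.

\bibitem{Simon} B. Simon. Semiclassical analysis of low lying eigenvalues, I. \emph{Ann. Inst. H. Poincar\'e Sect. A} 38, 1983.

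\bibitem{TY} R. Tang and Y. Yang. On the computational complexity of Metropolis-adjusted Langevin algorithms for Bayesian posterior sampling. \emph{J. Mach. Learn. Res.} 25, 2024.

\bibitem{TJB} N. Tiwary, M. Jhajharia and A. Banerjee. Width improves posterior sampling in Bayesian neural networks. arXiv:2611.38578, 2026.

\bibitem{VW} A. van der Vaart and J. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{Vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{WCC} R. Wang, X. Chen and S. Chewi. Sampling from constrained Gibbs measures: with applications to high-dimensional Bayesian inference. arXiv:2602.22369, 2026.

\bibitem{WT} M. Welling and Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. \emph{ICML}, 2011.

\bibitem{ZLC} Y. Zhang, P. Liang and M. Charikar. A hitting time analysis of stochastic gradient Langevin dynamics. \emph{COLT}, 2017.

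\end{thebibliography}

\end{document}
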